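# Which Datapoint Does SGD Learn? A Squared-Overlap Law and a Critical Batch Size for Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-neuron autoencoder trained by constant step size SGD on $m$ orthonormal datapoints is known to converge to one of them, up to sign, for every batch size $b<m$. We ask which one. As $m\to\infty$ at a fixed step size, the answer has a phase transition at an explicit batch fraction $\beta_c<1/2$. Below $\beta_c$, outside a countable set of fractions, SGD started from a spread-out initialization selects each datapoint with probability proportional to its squared initial overlap. This is Born's rule for quantum measurement, and it holds although the squared overlaps are not martingales. The selection happens abruptly, after an explicit multiple of $\log m$ epochs. Above $\beta_c$ the rule fails, and the exponent $2$ gives way to an explicit exponent in $(1,2)$ that decreases with the batch size. From one initialization, two batch sizes can therefore select from disjoint parts of the dataset.

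## 1 Introduction

When a loss has many global minima, the training algorithm decides which one is learned. Most work on implicit bias describes a property of that minimum, such as small norm or sparsity. For a randomized algorithm, the full description is a probability distribution over minima, and this is rarely available.

Ghosh, Frei, Ha and Yu [1] found a model in which that distribution lives on a finite set. They train a single-neuron autoencoder on orthonormal data $a_1,\dots,a_m$. Full-batch gradient descent returns a dense mixture of the data, whereas SGD with any smaller batch converges almost surely to $\pm a_I$ for a random index $I$. They note that their theorem does not give the law of $I$, and its conclusion is the same for all $b<m$. This leads to our question:

> *Given the initialization, how likely is each datapoint to be the one that SGD learns, and does the answer depend on the batch size?*

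We study large datasets at any fixed step size $\eta\le1/5$, the range treated in [1]. Our contributions are as follows.

1. **A squared-overlap law.** There is a critical batch fraction $\beta_c=\frac12-\frac38\eta+O(\eta^2)$. Below it, the law of $I$ approaches the distribution proportional to $\langle w_0,a_i\rangle^2$ in total variation. This covers every $b=o(m)$ and all but countably many fractions in $(0,\beta_c)$.
2. **A sharp selection time.** Below $\beta_c$, all overlaps stay negligible for $(\log m)/\mu$ epochs, with $\mu$ explicit. The choice is made in a window of $O(\sqrt{\log m})$ epochs around that time.
3. **A second transition in the batch size.** Above $\beta_c$, selection is governed on the polynomial scale by $|\langle w_0,a_i\rangle|^{\theta_*}$, for an explicit $\theta_*\in(1,2)$.
4. **Memory of a Gaussian initialization.** Under the squared-overlap law, the rescaled cosine similarity between the learned and initial weights converges to a $\chi_3$ variable. Above $\beta_c$ its lower tail has exponent $1+\theta_*<3$, so the law fails for standard initializations too.

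The proofs treat the coordinates of the neuron as competing particles. A particle that takes the lead must outrun the combined mass of the others. Below $\beta_c$ it can outrun their $\ell^2$ mass, and only a bounded number of attempts are needed. Above $\beta_c$ it must wait until their $\ell^{\theta_*}$ mass has become small.

Section 2 reviews related work and Section 3 gives the setting. Sections 4 and 5 state the results for linear and ReLU activations, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Related Work

**Autoencoders and streaming PCA.** The closest work is [1]. Besides almost sure convergence, it identifies the limit of a deterministic cyclic method for $m=2$ on a region of initializations. It also bounds the cosine similarity of the SGD limit with a Gaussian initialization in $\mathbb R^n$ by $O(\sqrt{\log n/n})$. We use its deterministic bounds on the iterates. Gap-free analyses of Oja's rule [2, 3] control the explained variance, which cannot distinguish our minima. We know of no earlier result on the law of $I$ or on the time at which it is decided.

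**Selection of minima by noise.** SGD noise can drive motion along a manifold of minima [4, 5], including in linear autoencoders [6], and can attract the iterates to invariant sets [7]. These works identify the direction of the drift or conditions for attraction. We compute how probability is divided among many equivalent attractors.

**Repeated quantum measurement.** Under repeated non-demolition measurements, the squared amplitudes of a state are martingales, so the state collapses according to Born's rule [8]. Van, Liang and Snoke [9] show that a diffusive model of this kind on $m$ sites collapses at time $\frac12\log m+O(\sqrt{\log m})$. They condition on the outcome, which is explicit because of the martingale property. That property fails for SGD. Born's rule has also been sought as an emergent feature of modified quantum dynamics [10, 11]. The idea in [10] of counting branches of comparable weight is similar in spirit to our flux argument.

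**Disordered systems.** Our picture of a few particles emerging from a bulk is that of the random energy model [12]. Comparing a partition function with its annealed version through the largest Gibbs weight is a technique from directed polymers [13, 14]. Square-root Lyapunov functions like the one in Lemma 3 are standard for state reduction; see [9].

## 3 Setting

Let $a_1,\dots,a_m\in\mathbb R^n$ be orthonormal, and let $\ell(w;x)=\frac12\|x-w\langle w,x\rangle\|^2$. As in [1], SGD is
$$w_{t+1}=w_t-\eta\sum_{i\in\mathcal B_t}\nabla_w\ell(w_t;a_i),$$
where the $\mathcal B_t$ are independent uniform $b$-subsets of $[m]$. Write $\beta=b/m$, so that $t$ steps make $\beta t$ epochs. We fix $\eta\in(0,1/5]$ and let $m\to\infty$, with $n$, $b$ and $w_0$ depending on $m$.

Define
$$c_t(i)=|\langle w_t,a_i\rangle|,\quad \Phi_t=\sum_{i\le m}c_t(i)^2,\quad p_t(i)=\frac{c_t(i)^2}{\Phi_t},\quad N_t=\|w_t\|^2,\quad\Psi_t=N_t-\Phi_t .$$

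**Standing assumption.** We have $\beta\to\beta_\infty\in[0,1)$, $\|w_0\|<1$, and $\Phi_0\ge\varphi$ for a constant $\varphi>0$.

We call the initialization *flat* if $\log(m\max_ip_0(i))=o(\sqrt{\log m})$. A Gaussian initialization is flat with high probability.

We often drop the index $t$ and mark the next step by a prime. Put $\xi_i=\mathbf 1\{i\in\mathcal B\}$, $v=\sum_i\xi_ip(i)$ and $u=\Phi v$. A step multiplies the coordinates in the batch by $A$ and all others by $B$, where
$$A=1+\eta(2-N-u),\qquad B=1-\eta u. \tag{1}$$
By [1, Appendix A], signs are preserved, and for all $t$
$$N_t\le1+\eta/4,\qquad c_t(i)<1,\qquad\Phi_t\ge\varphi. \tag{2}$$
Hence $r=A/B$ lies in $[1+\eta/2,\,1+2\eta]$, and $r^2<2$. From (1),
$$p'(i)=\frac{p(i)\,r^{2\xi_i}}{1+v(r^2-1)},\qquad N'=N+u\,\Gamma(u,N), \tag{3}$$
where $\Gamma(u,N)=4\eta(1-N)+\eta^2[(2-N-u)^2+u(N-u)]$. The *selected index* $I$ is defined by $w_t\to w_\infty=\pm a_I$.

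### 3.1 The Critical Batch Fraction

Define
$$\lambda_\beta(\theta)=\log\big(\beta+(1-\beta)(1-\eta)^\theta\big)+\frac{1-\beta}{\beta}\log\big(1-\beta+\beta(1+\eta)^\theta\big),$$
extended by continuity to $\beta=0$.

**Proposition 1.** *For $\beta\in[0,1)$, the function $\lambda_\beta$ has a unique positive zero $\theta_*(\beta)$. It is negative on $(0,\theta_*)$ and positive beyond. The zero exceeds $1$ and is strictly decreasing in $\beta$. There is a unique $\beta_c\in(0,1/2)$ with $\theta_*(\beta_c)=2$.*

Taylor expansion gives $\theta_*=2+\frac23(1-2\beta)\eta+O(\eta^2)$ and $\beta_c=\frac12-\frac38\eta+O(\eta^2)$. We set
$$\bar\theta=\min\{2,\theta_*(\beta_\infty)\}.$$

While all coordinates are small, $N_t$ settles at the unique root $N_*\in(1,1+\eta/4)$ of $\Gamma(\beta N,N)=0$. Let $A_*,B_*$ be the multipliers (1) at $N=N_*$ and $u=\beta N_*$. Then $\beta A_*^2+(1-\beta)B_*^2=1$. Define
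$$\mu=A_*^2\log A_*^2+\frac{1-\beta}{\beta}B_*^2\log B_*^2=2(1-\beta)\eta^2\,(1+O(\eta)).$$
This is positive, since $\beta\mu$ is the relative entropy of Bernoulli$(\beta A_*^2)$ with respect to Bernoulli$(\beta)$.

Call $\beta$ *resonant* if $\beta>0$ and $\log A_*/\log B_*$ is rational. This ratio is analytic in $\beta$ and unbounded near $0$, so only countably many fractions are resonant.

## 4 Theoretical Results for Linear Activation

Our main result gives the law of the selected datapoint.

**Theorem 1 (Squared-overlap law).** *If $\beta_\infty<\beta_c$ is not resonant and the initialization is flat, then*
$$\sum_{i=1}^m\left|\mathbb P(I=i)-\frac{\langle w_0,a_i\rangle^2}{\sum_{j\le m}\langle w_0,a_j\rangle^2}\right|\longrightarrow0 .$$

The limit depends on neither the step size nor the batch size. It does not come from a martingale identity. Already for $m=2$, $b=1$ and $N=\Phi=1$, equation (3) gives
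$$\mathbb Ep'=p\,\frac{1+\eta^2(1-p)^2}{1+\eta^2p(1-p)}.$$

**Theorem 2 (Selection time).** *Let $\beta_\infty<\beta_c$, let the initialization be flat, and fix $\varepsilon\in(0,1/2)$. Let $T_-$ be the first time that $\max_ic_t(i)\ge\varepsilon$, and $T_+$ the last time that $\|w_t-w_\infty\|\ge\varepsilon$. Then*
$$\beta T_\pm=\frac{\log m}{\mu}+O_{\mathbb P}\big(\sqrt{\log m}\big).$$

The next result holds for every batch fraction and needs no flatness.

**Theorem 3 (Selection exponent).** *Fix $\varepsilon>0$. If sets $\mathcal S\subseteq[m]$ satisfy*
$$\sum_{i\in\mathcal S}c_0(i)^{\bar\theta}\le m^{-\varepsilon}\sum_{i\le m}c_0(i)^{\bar\theta},$$
*then $\mathbb P(I\in\mathcal S)\to0$.*

No other positive exponent has this property. To see this, make $\lfloor\sqrt m\rfloor$ coordinates $m^{1/(2\theta_0)}$ times as large as the common size of the rest. By Theorem 3, the probability of selecting a large coordinate tends to $1$ if $\bar\theta>\theta_0$ and to $0$ if $\bar\theta<\theta_0$. For $\theta_0$ slightly below $2$, the large coordinates carry almost all of $\Phi_0$. Small batches almost always select one of them, and large batches almost never do.

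Finally, let $\chi_k$ be a positive random variable with density proportional to $x^{k-1}e^{-x^2/2}$.

**Theorem 4 (Gaussian initialization).** *Let $w_0\sim\mathcal N(0,\sigma_{\rm init}^2I_n/n)$, with $\sigma_{\rm init}\in(0,1)$ fixed and $m=\Theta(n)$. Put $\Omega=\sqrt n\,|\langle w_\infty,w_0\rangle|/\|w_0\|$.*

*(a) If $\beta_\infty<\beta_c$ is not resonant, then $\Omega$ converges in law to $\chi_3$.*

*(b) For every $\beta_\infty\in(0,1)$ and $x>0$,*
$$\mathbb P\Big(\chi_{1+\bar\theta}\le\frac{x}{1+2\eta}\Big)\le\liminf\mathbb P(\Omega\le x)\le\limsup\mathbb P(\Omega\le x)\le\mathbb P\big(\chi_{1+\bar\theta}\le(1+2\eta)x\big).$$

For $\beta_\infty>\beta_c$ and small $x$, both bounds in (b) have order $x^{1+\theta_*}$. The squared-overlap law would give order $x^3$, so it fails for every $\beta_\infty>\beta_c$. The threshold in Theorem 1 is therefore sharp.

### 4.1 Selection Exponent Proof Sketch

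Suppose one coordinate is close to $1$ and the rest form a fine dust. If the leader is in the batch, unsampled dust shrinks by the factor $1-\eta$. Otherwise, sampled dust grows by the factor $1+\eta$. So the sum of $\theta$-th powers of the dust grows at exponential rate $\lambda_\beta(\theta)$ per epoch.

If that sum is polynomially large for some $\theta>\theta_*$, the leader will be overthrown. If it is bounded for some $\theta<\bar\theta$, the leader wins with probability bounded below. The winner therefore appears when the sum at $\bar\theta$ is $m^{o(1)}$, and a first-moment bound finishes the proof (Appendix B).

### 4.2 Squared-Overlap Law Proof Sketch

Below $\beta_c$ we prove three facts.

1. At most one coordinate is macroscopic at a time, and any given set of indices keeps its initial share of the remaining dust (Appendix C).
2. A coordinate that reaches a small weight $p$ wins with probability about $Kp$, for a common factor $K$ (Appendix D.1).
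3. The weight that crosses a small threshold is the weight lost by the dust. Each set of indices therefore supplies its initial share of that weight (Appendix D.2).

The factor $K$ cancels and never has to be computed.

## 5 Theoretical Results for ReLU Activation

For the autoencoder $x\mapsto w\max(\langle w,x\rangle,0)$, a datapoint with nonpositive initial overlap never contributes a gradient [1]. Its coordinate is multiplied by $B$ at every step. Count such coordinates in $\Psi_t$ and set their $c_t(i)$ to zero. The recursion is then that of a linear autoencoder in a larger ambient space, with the same $m$ and $b$.

**Corollary 1.** *Theorems 1–3 hold for the ReLU autoencoder, with the same $\beta_c$, $\bar\theta$ and $\mu$, when every overlap is replaced by its positive part in the assumptions and conclusions.*

## 6 Conclusion

All batch sizes $b<m$ lead this autoencoder to a single datapoint, but they do not choose it in the same way. Small batches sample according to the squared overlaps. Past an explicit batch fraction, the exponent falls below $2$.

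Above $\beta_c$, we have determined the law only on the polynomial scale, and up to a bounded distortion for Gaussian initializations. We expect, but have not proved, that Theorem 1 holds there with exponent $\theta_*$ for generic parameters. The exact law at critical and resonant fractions is also open. Our error terms decay slowly, so we make no quantitative claim for moderate $m$.

## References

[1] N. Ghosh, S. Frei, W. Ha, B. Yu. The effect of SGD batch size on autoencoder learning: sparsity, sharpness, and feature learning. arXiv:2308.03215.

[2] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 1982.

[3] O. Shamir. Convergence of stochastic gradient descent for PCA. arXiv:1509.09002.

[4] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT 2020.

[5] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR 2022.

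[6] F. Pashakhanloo, J. A. Zavatone-Veth. Broken scale symmetries in undercomplete linear autoencoders. arXiv:2610.03640.

[7] F. Chen, D. Kunin, A. Yamamura, S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251.

[8] M. Bauer, D. Bernard. Convergence of repeated quantum non-demolition measurements and wave function collapse. arXiv:1106.4953.

[9] T.-S. P. Van, W. Liang, D. W. Snoke. Collapse time under weak measurement on $N$ entangled sites. arXiv:2610.04556.

[10] M. B. Weissman. Emergent measure-dependent probabilities from modified quantum dynamics without state-vector reduction. arXiv:quant-ph/9906127.

[11] A. Mukherjee, S. Gotur, J. Aalberts, R. van den Ende, L. Mertens, J. van Wezel. Quantum state reduction of general initial states through spontaneous unitarity violation. arXiv:2301.03233.

[12] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.

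[13] P. Carmona, Y. Hu. On the partition function of a directed polymer in a Gaussian random environment. *Probab. Theory Related Fields* 124, 2002.

[14] F. Comets, T. Shiga, N. Yoshida. Directed polymers in a random environment: path localization and strong disorder. *Bernoulli* 9, 2003.

[15] G. Choquet, J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 1960.

## Appendix A: General Properties of the Iterates

Throughout, $L=\log m$ and $m$ is large. Positive constants $C$ and $\kappa$ may change from line to line. They may depend on $\eta,\varphi,\beta_\infty$ and other fixed parameters, but not on $m$. In one-step estimates, $\mathbb E$ is conditional on the present state. Zero coordinates stay zero and are omitted from sums.

Write
$$Q=\sum_ip(i)^2\ge\frac1m,\qquad h=(1-N)_++\Psi,$$
$$d(i)=\sum_{j\ne i}c(j)^2+h=1-c(i)^2+(N-1)_+ .$$
Note that $d(i)\ge|N-1|$.

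We use two standard facts. First, $\operatorname{Var}(\sum_iy_i\xi_i)\le2\beta\sum_iy_i^2$. Second, let $Y_t,x_t,y_t\ge0$ be adapted, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le e^{x_t}Y_t+y_t$ and $\sum_t x_t\le K$. Optional stopping then gives
$$\sup_t\mathbb EY_t\ \text{ and }\ \sup_{z>0}z\,\mathbb P\Big(\sup_tY_t>z\Big)\ \text{ are at most }\ e^K\,\mathbb E\Big[Y_0+\sum_ty_t\Big]. \tag{4}$$

**Proof of Proposition 1.** The function $\lambda_\beta$ is convex, vanishes at $0$ and tends to infinity. Also $\lambda_\beta(1)<0$, because $\log(1+x)<x$ for $x\ne0$. This gives the zero $\theta_*>1$ and the signs.

For fixed $\theta>0$, write $\lambda_\beta(\theta)/(1-\beta)=z_+-z_-$, where
$$z_+=\int_0^{(1+\eta)^\theta-1}\frac{dx}{1+\beta x},\qquad z_-=\int_0^{1-(1-\eta)^\theta}\frac{dx}{1-(1-\beta)x}.$$
Differentiating and changing variables gives
$$\partial_\beta z_+=-\int_0^{z_+}\frac{1-e^{-\beta z}}{\beta}\,dz\ge-\frac{z_+^2}2,\qquad\partial_\beta z_-=-\int_0^{z_-}\frac{e^{(1-\beta)z}-1}{1-\beta}\,dz<-\frac{z_-^2}2.$$
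So $z_+-z_-$ has positive $\beta$-derivative wherever it vanishes, and $\theta_*$ is strictly decreasing. Finally, $\lambda_0(2)=2\log(1-\eta)+2\eta+\eta^2<0$, while $\lambda_{1/2}(2)=\log(1+\eta^4/4)>0$. ∎

**Lemma 1 (Norm).** *We have $h'\le(1-\eta u)h$. Hence $\mathbb Eh'\le(1-\kappa\beta)h$ and $\beta\,\mathbb E\sum_th_t\le C$. Moreover,*
$$\mathbb E(N'-N_*)^2\le(1-\kappa\beta)(N-N_*)^2+C\beta(Q+h).$$

*Proof.* The first claims follow from $\Psi'=(1-\eta u)^2\Psi$, from $1-N'\le(1-4\eta u)(1-N)$, and from $\mathbb Eu\ge\beta\varphi$.

For fixed $u$, direct differentiation gives
$$0\le\partial_N\big(N+u\Gamma(u,N)\big)\le1-3\eta u\qquad\text{for }u,N\in[0,1+\eta/4]. \tag{5}$$
Also $|\Gamma(u,N_*)|\le\eta^2|u-\beta N_*|$. Thus
$$|N'-N_*|\le(1-2\eta u)|N-N_*|+\eta^2u\,|u-\beta N|.$$
By convexity, $(N'-N_*)^2\le(1-2\eta u)(N-N_*)^2+(u-\beta N)^2$. Now take expectations. ∎

**Lemma 2 (Decoupling).** *Let $i\ne j$, and let $F(\xi_i,\xi_j,v)$ be bounded and Lipschitz in $v$. Replacing its first two arguments by independent Bernoulli$(\beta)$ variables, independent of $v$, changes $\mathbb EF$ by $O(\beta(p(i)+p(j)+1/m))$. The term $p(j)$ is absent if $F$ does not involve $\xi_j$. If $F(v)$ has a bounded second derivative, then $\mathbb EF(v)=F(\beta)+O(\beta Q)$.*

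*Proof.* Expand $F$ in $1,\xi_i,\xi_j,\xi_i\xi_j$, and note that $\mathbb E\xi_i\xi_j=\beta^2+O(\beta/m)$. A batch conditioned to contain a set $J$ of one or two indices can be built from an unconditioned batch. Insert the missing members of $J$, and delete equally many uniformly chosen members outside $J$. The mean absolute change in $v$ is at most $\sum_{k\in J}p(k)+O(1/m)$. This proves the first two claims. The last is Taylor's theorem. ∎

**Lemma 3 (The winner does not linger).** *The index $I$ exists almost surely. For any stopping times $\tau_1,\dots,\tau_m$, any finite stopping time $T$ and any $y>0$,*
$$\mathbb P\Big(\tau_I\le T,\ \beta\sum_{t\ge\tau_I}d_t(I)^2>y\Big)\le e^{-\kappa y}\,\mathbb E\#\{i:\tau_i\le T\}+\frac Cy .$$

*Proof.* We have $c'(i)=c(i)(1+\eta\zeta)$ with $\zeta=(2-N)\xi_i-u$, and
$$\mathbb E\zeta=\beta(2-N-\Phi)\le2\beta\big(h-(N-1)_+\big).$$
Put $x=2-N-c(i)^2$. Then $\mathbb E[\zeta\mid\xi_i=1]-\mathbb E[\zeta\mid\xi_i=0]\ge x$, so $\mathbb E\zeta^2\ge\beta(1-\beta)x_+^2$. Also $d(i)\le x_++2(N-1)_+$.

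Since $\sqrt{1+z}\le1+z/2-z^2/20$ for $|z|\le1/2$, there is $\kappa_0>0$ for which
$$M_t(i)=\sqrt{c_t(i)}\,\exp\Big(\beta\sum_{s<t}\big(\kappa_0d_s(i)^2-h_s\big)\Big)$$
is a supermartingale. So for each $i$, either $c_t(i)\to0$ or $d_t(i)\to0$. Since $\Phi_t\ge\varphi$, the second case occurs for some $i$. This recovers the convergence theorem of [1].

On $\{I=i\}$,
$$\frac{M_\infty(i)}{M_{\tau_i}(i)}\ge\exp\Big(\kappa_0\beta\sum_{t\ge\tau_i}d_t(i)^2-\beta\sum_th_t\Big).$$
By Lemma 1, $\beta\sum_th_t\le\kappa_0y/2$ except with probability $C/y$. Apply Markov's inequality at each $\tau_i$ and sum over $i$. ∎

Fix $\theta\in[1,2]$ with $\theta<\theta_*(\beta_\infty)$, and put $S^{(i)}=\sum_{j\ne i}c(j)^\theta$. A state is *$\varepsilon$-captured by $i$* if $S^{(i)}+h\le\varepsilon$. This implies $d(i)\le\varepsilon$, and the two conditions agree when $\theta=2$. Let $\sigma(\theta,\varepsilon)$ be the first time that the state is $\varepsilon$-captured by some index.

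**Lemma 4 (Capture).** *(a) For each $\varepsilon\in(0,1)$, the following holds for all sufficiently small $\varepsilon'>0$. From a state $\varepsilon'$-captured by $i$, with probability at least $1-\varepsilon$, all later states are $\varepsilon$-captured by $i$, and hence $I=i$.*

*(b) For all $K,\varepsilon>0$,*
$$\beta\,\mathbb E\#\big\{t<\sigma(\theta,\varepsilon):\ S_t^{(i)}\le Kc_t(i)^\theta\text{ for some }i\big\}\le C(K,\varepsilon).$$

*Proof.* (a) Write $d=d(i)$. If $\xi_i=1$, then $A=1+O(d)$ and $B=1-\eta+O(d)$. If $\xi_i=0$, then $A\le1+\eta+O(d)$ and $B\le1$. In these two cases, the conditional mean growth factor of $S^{(i)}$ is at most
$$\beta+(1-\beta)(1-\eta)^\theta+O(d)\quad\text{and}\quad1-\beta+\beta(1+\eta)^\theta+O\big(\beta(d+1/m)\big),$$
respectively. By Jensen's inequality, for $\gamma\in(0,1)$ the mean growth factor of $(S^{(i)})^\gamma$ is at most
$$1+\gamma\beta\lambda_\beta(\theta)+C\beta(\gamma^2+d+1/m).$$
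Since $\lambda_{\beta_\infty}(\theta)<0$, a small $\gamma$ makes $(S^{(i)})^\gamma$ a supermartingale while $d$ stays below a small constant. As $h$ is nonincreasing, (4) gives the claim.

(b) The ratio $S^{(i)}/c(i)^\theta$ has conditional mean growth factor at most $1-\kappa$ if $\xi_i=1$, and at most $1+C\beta$ if $\xi_i=0$. Suppose it is at most $K$, and that $h\le\varepsilon/2$.

Condition on which of the next $k+\lceil1/\beta\rceil$ batches contain $i$. With probability at least $\kappa/k!$, at least $k$ of them do. The final ratio then has conditional mean at most $CK(1-\kappa)^k$, which is below $\varepsilon/4$ for a suitable fixed $k$.

So from each such time, capture occurs within $C/\beta$ steps with probability bounded below. The expected number of such times before capture is therefore at most $C/\beta$. By Lemma 1, the same bound holds for the times with $h>\varepsilon/2$. ∎

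## Appendix B: Proof of Theorem 3

Let $\tau_i$ be the first time that $p_t(i)\ge1/L$, and put $\tau=\tau_I$.

Lemma 3 with all stopping times zero gives $\beta\sum_td_t(I)^2\le CL$ with probability $1-o(1)$. Before $\tau$ we have $d_t(I)\ge1/2$. So $\tau\le T:=\lceil C_0L/\beta\rceil$ with probability $1-o(1)$, for a suitable constant $C_0$.

A weight increases only when its index is sampled, and then by a factor below $2$. At each time, at most $2L$ indices have weight above $1/(2L)$. Thus $\mathbb E\#\{i:\tau_i\le T\}\le L+2L\beta T=O(L^2)$, and Lemma 3 gives
$$\beta\sum_{t\ge\tau}d_t(I)^2=O_{\mathbb P}(\log L). \tag{6}$$

For $\theta\in[1,2]$, define
$$S_t(\theta)=\sum_ic_t(i)^\theta,\qquad\Lambda_t(\theta)=\log\big(\beta A_t^\theta+(1-\beta)B_t^\theta\big),\qquad Z_t(\theta)=S_0(\theta)\,e^{\sum_{s<t}\Lambda_s(\theta)}.$$
One step multiplies $c(i)^\theta/Z(\theta)$ by $1+(\xi_i-\beta)F(v)$. Here $F$ is bounded, Lipschitz and the same for all $i$, and the factor is at least $1/2$. By Lemma 2,
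$$\mathbb E\big[(\xi_i-\beta)F(v)\big]=O\big(\beta(p(i)+1/m)\big). \tag{7}$$
Let $q=\max_ic(i)^\theta/S(\theta)$, so that $1/m\le q\le1/S(\theta)$. Average over $i$ with weights $c(i)^\theta/S(\theta)$ and use the variance bound. This shows that
$$\text{the increment of }\log(S/Z)\text{ has mean }O(\beta q)\text{ and second moment }O(\beta q). \tag{8}$$

**Step 1: for $1\le\theta<\bar\theta$, we have $\log Z_\tau(\theta)=\log S_\tau(\theta)+o_{\mathbb P}(L)$.**

Let $\sigma=\sigma(\theta,\varepsilon')$. By Lemma 4(a), $\mathbb P(\tau\le\sigma)$ is as close to $1$ as we wish when $\varepsilon'$ is small. By Lemma 4(b), for every $K$,
$$\beta\,\mathbb E\sum_{t<\sigma\wedge T}q_t\le\beta T/K+C(K,\varepsilon').$$
So this expectation is $o(L)$. By (8), up to time $\sigma\wedge T$ the drift of $\log(S/Z)$ is uniformly $o_{\mathbb P}(L)$, and its martingale part is uniformly $O_{\mathbb P}(\sqrt L)$.

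**Step 2: if $\theta=2$ or $\theta_*(\beta_\infty)<\theta<2$, then $\log S_\tau(\theta)\le o_{\mathbb P}(L)$.**

For $\theta=2$ this follows from (2). Otherwise $\lambda:=\lambda_{\beta_\infty}(\theta)$ is positive.

As a function of $(u,N)$, the quantity $\Lambda$ has partial derivatives $O(1)$ and $O(\beta)$. Its value at $(\xi_i,1)$ has mean $\beta\lambda_\beta(\theta)$, and $\mathbb E|u-\xi_i|\le2\beta d(i)$. Therefore
$$\mathbb E\Lambda=\beta\lambda_\beta(\theta)+O\big(\beta\min_id(i)\big),\qquad\mathbb E\Lambda^2=O(\beta).$$
By (8), the drift of $\log S_t$ is at least $\beta\big(\lambda_\beta(\theta)-Cd_t(I)-C/S_t\big)$.

Put $T'=\lceil4L/(\lambda\beta)\rceil$. The martingale part of $\log S_t$ is $O_{\mathbb P}(\sqrt L)$ uniformly on $[0,T+T']$. By (6) and Cauchy–Schwarz, $\beta\sum_{\tau\le t<\tau+T'}d_t(I)=o_{\mathbb P}(L)$.

Fix $\gamma>0$. Outside an event of probability $o(1)$, the inequality $\log S_\tau\ge\gamma L$ now implies by induction that
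$$\log S_t\ge\gamma L/2+\lambda\beta(t-\tau)/2\qquad\text{for }\tau\le t\le\tau+T'.$$
At $t=\tau+T'$ this contradicts $S_t\le m$.

**Step 3: conclusion.**

Take $\theta<\bar\theta$ as in Step 1 and $\theta'\ge\bar\theta$ as in Step 2. Hölder's inequality gives $S_\tau(\theta)\le m^{1-\theta/\theta'}S_\tau(\theta')^{\theta/\theta'}$. Since $S_0$ decreases in $\theta$ and $\partial_\theta\Lambda\le C\beta$, on $\{\tau\le T\}$ we also have
$$\log Z_\tau(\bar\theta)\le\log Z_\tau(\theta)+C(\bar\theta-\theta)L.$$
Choosing $\theta$ and $\theta'$ close to $\bar\theta$ gives $Z_\tau(\bar\theta)\le m^{\varepsilon/4}$ with probability $1-o(1)$.

Let $Y_t(i)=c_t(i)^{\bar\theta}/Z_t(\bar\theta)$. Since $c_\tau(I)^{\bar\theta}\ge\varphi/L$, we have $Y_\tau(I)\ge m^{-\varepsilon/2}$ with probability $1-o(1)$. By (7), the mean growth factor of $Y_t(i)$ before $\tau_i$ is at most $1+C\beta/L$. Hence $\mathbb EY_{\tau_i\wedge T}(i)\le CY_0(i)$, and
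$$\mathbb P(I\in\mathcal S)\le o(1)+Cm^{\varepsilon/2}\sum_{i\in\mathcal S}Y_0(i)\le o(1)+Cm^{-\varepsilon/2}.\qquad∎$$

This proof used the assumptions on $w_0$ only through (2). It therefore also applies when SGD is restarted from a later iterate.

## Appendix C: Dynamics Below the Critical Fraction

In this appendix and the next, $\beta_\infty<\beta_c$ and the initialization is flat. We use capture with $\theta=2$, and write $\sigma=\sigma(2,\varepsilon')$ for a small fixed $\varepsilon'$. Define
$$D=\sum_ip(i)^{3/2}+(N-N_*)^2+h\ \ge\ Q.$$

### C.1 One-Step Estimates

Let $\bar r$ be the value of $r$ at $v=\beta$, and put
$$G(\alpha)=\frac{\beta\bar r^{2\alpha}+1-\beta}{(\beta\bar r^2+1-\beta)^\alpha}.$$
For bounded complex $\alpha,\alpha'$ and $i\ne j$, Lemma 2 gives
$$\begin{aligned}\mathbb E\,p'(i)^\alpha&=p(i)^\alpha\big[G_\alpha+O(\beta(p(i)+1/m))\big],\\ \mathbb E\,p'(i)^\alpha p'(j)^{\alpha'}&=p(i)^\alpha p(j)^{\alpha'}\big[G_{\alpha,\alpha'}+O(\beta(p(i)+p(j)+1/m))\big].\end{aligned}\tag{9}$$
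The factors $G_\alpha=G(\alpha)+O(\beta Q)$ and $G_{\alpha,\alpha'}=G(\alpha)G(\alpha')+O(\beta Q)$ do not depend on $i$ or $j$.

On $[0,2]$, the function $\log G$ has second derivative between $\kappa\beta$ and $C\beta$, and it vanishes at $0$ and $1$. Its derivative at $1$ is $\beta\mu+O(\beta(|N-N_*|+h))$. Also, $G(1+\mathrm i\omega)$ is the characteristic function of a two-point law. Consequently, for small real $\omega$,
$$G(\tfrac32+\omega)-G(1+\omega)\ge\kappa\beta,\qquad G(1+\omega)\le e^{\beta\mu\omega+C\beta(\omega^2+D)},\qquad|G(1+\mathrm i\omega)|^2\le1-\kappa\beta\omega^2.$$

Let $\psi_\omega(p)=p^{1+\omega}(2-\sqrt p)$. The factor $2-\sqrt p$ produces a negative drift that absorbs the error $O(\beta p)$ in (9), since $Cp\le\kappa\sqrt p+C'p^2$ and $p(i)^2\le Q$. We obtain
$$\mathbb E\psi_\omega(p'(i))\le\psi_\omega(p(i))\big[G(1+\omega)-\kappa\beta\sqrt{p(i)}+C\beta Q\big]\le\psi_\omega(p(i))\,e^{\beta\mu\omega+C\beta(\omega^2+D)}, \tag{10}$$
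$$\mathbb E\,\psi_0(p'(i))\psi_0(p'(j))\le\psi_0(p(i))\psi_0(p(j))\,(1+C\beta Q)\qquad(i\ne j). \tag{11}$$

Finally, let $F=\sum_if(i)p(i)^{1+\mathrm i\omega}$ with $|f|\le1$. Expanding the square and using (9) off the diagonal gives
$$\mathbb E|F'|^2\le(1-\kappa\beta\omega^2+C\beta Q)|F|^2+C\beta\Big(\frac1m+\sum_{i:f(i)\ne0}p(i)^2\Big). \tag{12}$$

**Lemma 5.** *We have $\beta\,\mathbb E\sum_{t<\sigma}D_t\le C(\varepsilon')$.*

*Proof.* Let $P=\sum_ip(i)^{3/2}\le1$. By (9) and $Q\le\max_ip(i)$,
$$\mathbb EP'-P\ge\kappa\beta P-C\beta\,\mathbf 1\{\max_ip(i)\ge\kappa\}.$$
Sum up to $\sigma$ and apply Lemma 4(b). This bounds the contribution of $P$, and hence that of $Q$. Lemma 1 bounds the other two terms. ∎

### C.2 Proof of Theorem 2

Define
$$t_1=\Big\lfloor\frac{L-L^{2/3}}{\beta\mu}\Big\rfloor,\quad t_2=\Big\lfloor\frac{L+L^{2/3}}{\beta\mu}\Big\rfloor,\quad z_t=\frac{\beta\mu t-L}{\sqrt L},\quad s_t(i)=\frac{\log p_t(i)}{\sqrt L}-z_t.$$
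Let $\sigma_H$ be the minimum of $\sigma$, $t_2$ and the first $t$ with $\beta\sum_{s\le t}D_s>H$. Then $\beta\sum_{t<\sigma_H}D_t\le H$.

For $\omega=\pm L^{-1/2}$, the sum $\sum_i\psi_\omega(p_t(i))\,m^\omega e^{-\beta\mu\omega t}$ is within a factor $2$ of $\sum_ip_t(i)e^{\pm s_t(i)}$. It is bounded at $t=0$, by flatness for $\omega>0$ and by Jensen's inequality for $\omega<0$. Put $E_t=\sum_ip_t(i)e^{|s_t(i)|}$. Then (10) and (4) give
$$\mathbb E[E_t;\,t\le\sigma_H]\le C_H,\qquad\mathbb P\Big(\sup_{t\le\sigma_H}E_t>y\Big)\le C_H/y. \tag{13}$$

Since $s_t(i)\le-z_t$, we have $e^{z_t}\le E_t$. So $z_{\sigma_H}$ is bounded above in probability, and $\mathbb P(\sigma_H=t_2)\to0$. With Lemma 5, this yields
$$\mathbb P(\sigma_H\ne\sigma)\le C(\varepsilon')/H+o(1). \tag{14}$$
Thus $z_\sigma$ is bounded above in probability.

For small $\varepsilon'$ we have $T_-\le\sigma$. At time $T_-$ some weight is at least $\varepsilon^2/2$, so $E_{T_-}\ge\kappa e^{-z_{T_-}}$. Hence $z_{T_-}$ is bounded below in probability.

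Finally, $T_-\le T_++1$. By Lemma 4(a), $\mathbb P(T_+<\sigma)$ is arbitrarily close to $1$ when $\varepsilon'$ is small. ∎

### C.3 One Leader and Balanced Dust

**Proposition 2.** *Let $f:[m]\to[-1,1]$ satisfy $\sum_if(i)p_0(i)=0$. Let $i_t^\star$ maximize $p_t$, and set*
$$\Xi_t=\max_{i\ne i_t^\star}p_t(i)+\Big|\sum_{i\ne i_t^\star}f(i)p_t(i)\Big|+h_t\,p_t(i_t^\star).$$
*For each $H$, $\sup_{t\le\sigma_H}\Xi_t\to0$ in probability.*

*Proof.* All times below are at most $\sigma_H$. Quantities defined at $t_1$ are considered on the event $\{\sigma_H\ge t_1\}$.

*Step 1: times up to $t_1$.* Here $Q_t\le\sum_ip_t(i)^{1+1/\sqrt L}\le e^{-L^{1/6}}E_t$. By (13), $\sup_tQ_t\to0$ in probability and $\beta\,\mathbb E\sum_tQ_t\to0$.

Fix $x\in\mathbb R$ and use (12) with $\omega=x/\sqrt L$. By flatness, $s_0(i)\to0$ in probability when $i$ is drawn from $p_0$. Hence $F_0\to0$, and (4) gives $\sup_{t\le t_1}|F_t|\to0$ in probability. The case $x=0$ proves the proposition up to time $t_1$.

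*Step 2: the state at $t_1$.* Put $s_i=s_{t_1}(i)$ and $\nu=\sum_ip_{t_1}(i)\delta_{s_i}$. By (13), these measures are tight in probability. By Step 1, the Fourier transform of $\sum_if(i)p_{t_1}(i)\delta_{s_i}$ tends to zero in probability at each point. Fourier inversion and tightness give
$$\sum_if(i)k(s_i)p_{t_1}(i)\to0\quad\text{in probability, for every bounded continuous }k. \tag{15}$$

Using (12) with $f\equiv1$ instead gives $\mathbb E|\hat\nu(x)|^2\le e^{-\kappa x^2}+o(1)$. Fix $\gamma\in(0,1)$, and let $\Pi_t$ be the sum of $p_t(i)p_t(j)$ over pairs $i\ne j$ with $|s_i-s_j|\le4\gamma$. Bounding the indicator by a Fejér kernel,
$$\mathbb E\Pi_{t_1}\le C\gamma\int_{-1/\gamma}^{1/\gamma}\mathbb E|\hat\nu(x)|^2\,dx\le C\gamma+o(1).$$
By (11) and (4),
$$\mathbb P\Big(\sup_{t\ge t_1}\Pi_t>\sqrt\gamma\Big)\le C_H\sqrt\gamma+o(1). \tag{16}$$

*Step 3: the scores freeze.* Apply (10) from time $t_1$, with $\omega=\pm L^{-1/3}$, to
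$$\sum_i\psi_\omega(p_t(i))\,p_{t_1}(i)^{-\omega}e^{-\beta\mu\omega(t-t_1)}.$$
Since $\beta\omega^2(t_2-t_1)\le C$, both bounds in (13) hold for $\sum_ip_t(i)\exp(L^{1/6}|s_t(i)-s_i|)$.

Call $i$ *regular* at time $t$ if $|s_t(i)-s_i|\le\gamma/2$. The total weight of the irregular indices tends to zero in probability, uniformly in $t$. At each $t$ its mean is at most $C_He^{-\gamma L^{1/6}/2}$.

For $a\in\mathbb R$, choose a continuous $k_a:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-a-2\gamma]$ and to $0$ on $[-a-\gamma,\infty)$. While $z_t\le a$, a regular index with $k_a(s_i)>0$ has weight at most $e^{-\gamma\sqrt L/2}$. Apply (12) with $\omega=0$ and coefficients $f(i)k_a(s_i)$. Its additive errors have total mean $o(1)$, so (15) and (4) give
$$\sup_{t\ge t_1:\ z_t\le a}\Big|\sum_if(i)k_a(s_i)p_t(i)\Big|\to0\quad\text{in probability.} \tag{17}$$

*Step 4: conclusion.* Let $Z$ be a large multiple of $\gamma$. Work on the event that $\sup_tE_t\le e^{Z/2}$ and $\sup_t\Pi_t\le\sqrt\gamma$. On this event $z_t\le Z$.

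For $t\ge t_1$, let $a$ be the least point of $\gamma\mathbb Z\cap[-Z,Z]$ with $z_t\le a$. Let $\mathcal C$ be the set of regular indices with $k_a(s_i)<1$.

- If $a=-Z$, the bound on $E_t$ shows that $\mathcal C$ has total weight at most $e^{3-Z/2}$.
- If $a>-Z$, then $z_t>a-\gamma$, and every $i\in\mathcal C$ has $|s_i+a|\le2\gamma$. So $\mathcal C$ without its heaviest member has weight at most $\sqrt{\Pi_t}\le\gamma^{1/4}$.

Every index that is irregular or has $k_a(s_i)>0$ has weight $o_{\mathbb P}(1)$. If $i_t^\star$ is such an index, all weights are $o_{\mathbb P}(1)$. Otherwise $i_t^\star$ is the heaviest member of $\mathcal C$, and it does not contribute to (17). In both cases, the first two terms of $\Xi_t$ are at most $C(\gamma^{1/4}+e^{-Z/2})+o_{\mathbb P}(1)$, uniformly in $t$. The third is at most $h_{t_1}=o_{\mathbb P}(1)$.

By (13) and (16), the excluded event has probability at most $C_H(\sqrt\gamma+e^{-Z/2})+o(1)$. Let $\gamma\to0$ and $Z\to\infty$. ∎

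## Appendix D: The Squared-Overlap Law

### D.1 The One-Leader Chain

The following chain describes one coordinate in infinitely fine dust. Its state is $(p,N)\in(0,1)\times[1,1+\eta/4]$. Draw $\xi\sim$ Bernoulli$(\beta)$, set
$$v=p\xi+(1-p)\beta,\qquad u=Nv,$$
and update by (3). The range of $N$ is preserved: the upper bound follows from (5) and $\Gamma(u,1+\eta/4)\le0$, and the lower bound from $N'-1\ge(1-4\eta u)(N-1)$.

Fix $M\ge1$ and a Lipschitz function $g:[0,1]\to[0,1]$ that vanishes on $[0,1/2]$. For a path $(p_t)$ and $R\in(0,\infty]$, define
$$V_t=\beta\sum_{s<t}p_s^2,\qquad X^R=\min\Big\{1,\ M\beta\sum_{t<R/\beta}g(p_t)e^{-C_1V_t}\Big\}.$$
This functional will serve as a smooth proxy for winning. Let $W^R(p,N)$ be its mean for the chain started at $(p,N)$, and put $W=W^\infty$.

**Lemma 6.** *There is a constant $C_1$, independent of $M$ and $g$, for which the following hold.*

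*(a) $W(p,N)\le Cp$ and $0\le W-W^R\le C/R^2$.*

*(b) Let $\operatorname{osc}(\delta)$ be the limit superior, as $m\to\infty$, of the oscillation of $W(p,N)/p$ on $[\delta,2\delta]\times[1,1+\eta/4]$. If $\beta_\infty$ is not resonant, then $\operatorname{osc}(\delta)\to0$ as $\delta\to0$.*

*(c) Fix $R<\infty$. Uniformly over SGD states with $\sum_{j\ne i}p(j)^2+h=o(1)$, the mean of $X^R$ along the subsequent path of $p(i)$ is $W^R(p(i),N\vee1)+o(1)$.*

*Proof.* (a) Since $\mathbb E|v-\beta|\le2\beta p$, the computation behind (10) gives
$$\mathbb E\psi_0(p')\le\psi_0(p)(1-\kappa\beta\sqrt p+C\beta p).$$

We also need a version for derivatives. Let $(y_1,y_2)$ be the derivative of $(\log p_t,N_t)$ with respect to either $\log p_0$ or $N_0$, with the $\xi$'s held fixed. At fixed $v$, the derivative $\partial N'/\partial N$ is the quantity in (5) plus $v(\Gamma+u\,\partial_u\Gamma)$. The added term lies in $[-4\eta^2v,\eta^2v]$. Also $\partial v/\partial\log p=p(\xi-\beta)$. Hence
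$$|y_1'|\le|y_1|+C(\xi+\beta)(p|y_1|+|y_2|),\qquad|y_2'|\le(1-2\eta v)|y_2|+C(\xi+\beta)p|y_1|.$$
Put $J=|y_1|+K|y_2|$. Since $v\ge(1-p)\beta$,
$$J'\le J+\big(C(\xi+\beta)-2\eta K\beta\big)|y_2|+C_K(\xi+\beta)pJ.$$
Multiply by $\psi_0(p')$, which is within a factor $4$ of $\psi_0(p)$. For a large constant $K$, the middle term then has nonpositive mean. So for a suitable $C_1$,
$$\mathbb E[\psi_0(p')J']\le\psi_0(p)J\,(1-\kappa\beta\sqrt p)\,e^{C_1\beta p^2}.$$
The same holds with $J\equiv1$. Summing over time,
$$\beta\,\mathbb E\sum_tp_t^{3/2}(1+J_t)e^{-C_1V_t}\le Cp_0. \tag{18}$$
As $g(p)\le4p^2$, this gives $W\le Cp$.

By Jensen's inequality, $x_t=\mathbb E[\psi_0(p_t)e^{-C_1V_t}]$ satisfies $x_{t+1}\le x_t-\kappa\beta x_t^{3/2}$. So $x_t\le C/(\beta t)^2$. Summing from time $\lceil R/\beta\rceil$ gives $W-W^R\le Cx_{\lceil R/\beta\rceil}\le C/R^2$.

(b) Differentiate the sum that defines $X^R$, and use $\beta\sum_{t>s}g(p_t)e^{-C_1V_t}\le Ce^{-C_1V_s}$. The derivative is at most $C\beta\sum_tp_t^2J_te^{-C_1V_t}$ in absolute value. By (18), the function
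$$U(x,N)=e^{-x}W(e^x,N)$$
is bounded and Lipschitz on $x\le-1$, uniformly in $m$. Extend it by $U(x,N)=U(-1,N)$ for $x>-1$.

For $p\le1/2$, the Markov property gives $W(p,N)=\mathbb EW(p',N')+O(\beta p^2)$. Dividing by $p$ and replacing $v$ by $\beta$ yields
$$U(x,N)=\mathbb E\big[e^YU(x+Y,N^\circ)\big]+O(\beta e^x), \tag{19}$$
where $e^Y=\bar r^{2\xi}/(\beta\bar r^2+1-\beta)$ and $N^\circ=N+\beta N\Gamma(\beta N,N)$. This derivation covers $x\le-2$. For $x>-2$, (19) follows from the Lipschitz bound, because $\mathbb E|Y|$ and $|N^\circ-N|$ are $O(\beta)$.

Since $\mathbb Ee^Y=1$, the expectation in (19) defines a Markov kernel. Under it, $|N^\circ-N_*|\le(1-2\eta\beta)|N-N_*|$. Since $\mathbb Ee^{2Y}\le1+C\beta$, iterating (19) for $\lfloor s/\beta\rfloor$ steps costs an error $O_s(e^x)$.

Suppose (b) fails. By Arzelà–Ascoli, along some sequence with $m\to\infty$ and $x_m\to-\infty$, the functions $U(x_m+\cdot,\cdot)$ converge locally uniformly to a nonconstant bounded Lipschitz function $U_\infty$. Passing to the limit at $N=N_*$ gives
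$$U_\infty(x,N_*)=\mathbb EU_\infty(x+\tilde Y,N_*).$$
If $\beta_\infty>0$, we use one step, and $\tilde Y$ has support $\{2\log A_*,2\log B_*\}$. If $\beta_\infty=0$, we use $\lfloor s/\beta\rfloor$ steps for any $s>0$, and
$$\tilde Y=2\log A_*\cdot\operatorname{Poisson}(sA_*^2)-2\eta N_*s.$$

The Choquet–Deny theorem [15] states that a bounded continuous solution of such an equation has every point of the support of $\tilde Y$ as a period. In both cases these periods generate a dense subgroup of $\mathbb R$. So $U_\infty(\cdot,N_*)$ is constant.

From any other $N$, after $\lfloor s/\beta\rfloor$ steps the displacement in $x$ is tight, and $N$ is within $Ce^{-2\eta s}$ of $N_*$. Letting $m\to\infty$ and then $s\to\infty$ shows that $U_\infty$ equals the same constant everywhere. This is a contradiction.

(c) Drive the chain by the variables $\xi=\xi_i$ of SGD. For SGD,
$$v=p(i)\xi+(1-p(i))\beta+\zeta,\qquad\zeta=\sum_{j\ne i}p(j)(\xi_j-\beta),\qquad u=(N-\Psi)v.$$
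Put $\tilde Q=\sum_{j\ne i}p(j)^2$. Then $\mathbb E\zeta=0$, $\mathbb E\xi\zeta=O(\beta/m)$, $\mathbb E\zeta^2\le2\beta\tilde Q$ and $\mathbb E\tilde Q'\le(1+C\beta)\tilde Q$.

The update (3) is smooth, and it is the identity when $\xi=v=0$. So the difference $\Delta$ between the two pairs $(p,N)$ satisfies
$$\Delta'=\Delta+O\big((\xi+\beta)|\Delta|\big)+F(\xi)\zeta+O\big(\zeta^2+(\xi+v)\Psi\big),$$
where $F$ is bounded and determined by the present state. Therefore
$$\mathbb E|\Delta'|^2\le(1+C\beta)|\Delta|^2+C\beta(\tilde Q+h+1/m).$$
By Gronwall's inequality, $\max_{t\le R/\beta}\mathbb E|\Delta_t|^2\to0$. The two values of $X^R$ differ by at most $C_R\,\beta\sum_{t<R/\beta}|\Delta_t|$. ∎

### D.2 Proof of Theorem 1

It suffices to show that $\mathbb Ef(I)\to0$ for every sequence of functions $f$ as in Proposition 2. Indeed, we may take $f=\mathbf 1_{\mathcal S}-p_0(\mathcal S)$, where $\mathcal S$ attains the total variation distance.

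**Parameters.** Fix $\varepsilon\in(0,1/4)$ and make the following choices.

1. By Lemma 4(a), choose $\varepsilon_1<\varepsilon$ so that $\varepsilon_1$-capture by $i$ implies $I=i$ with probability at least $1-\varepsilon$.
2. Let $g$ equal $0$ on $[0,1-\varepsilon_1/4]$ and $1$ on $[1-\varepsilon_1/8,1]$.
3. By Lemma 4(a), choose $\varepsilon'$ so that, with probability at least $1-\varepsilon$, $g(p_t(I))=1$ for all $t\ge\sigma$.
4. By (14), choose $H$ with $\mathbb P(\sigma_H\ne\sigma)\le\varepsilon$, and put $M=e^{C_1(H+1)}$.

Constants may now depend on these choices, but not on the parameters $\delta\in(0,1/4)$ and $R>2$.

By Proposition 2, there is a sequence $\varepsilon_m\to0$ with $\mathbb P(\sup_{t\le\sigma_H}\Xi_t>\varepsilon_m)\to0$. Let $\bar\sigma$ be the minimum of $\sigma_H$ and the first time that $\Xi_t>\varepsilon_m$. Let $\tau_i$ now be the first time that $p_t(i)\ge\delta$, and put $\mathcal A=\{i:\tau_i\le\bar\sigma\}$. For large $m$, we have $\tau_i>0$ and $p_{\tau_i}(i)\in[\delta,2\delta]$.

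**Step 1: the flux through $\delta$ is balanced.** Let $F_t=\sum_{i:\tau_i>t}f(i)p_t(i)$. Telescoping gives
$$\sum_{i\in\mathcal A}f(i)p_{\tau_i}(i)=F_0-F_{\bar\sigma}+\sum_{t<\bar\sigma}\ \sum_{i:\tau_i>t}f(i)\big(p_{t+1}(i)-p_t(i)\big).$$
By (9) with $\alpha=1$, the inner sum has conditional mean
$$O\big(\beta(Q_t|F_t|+\sqrt\delta\,D_t+1/m)\big).$$

Apply this first with $1$ in place of $f$. Since $\beta\sum_{t<\bar\sigma}D_t\le H$ and $\beta\bar\sigma\le CL$,
$$\mathbb E\sum_{i\in\mathcal A}p_{\tau_i}(i)\le C,\qquad\mathbb E|\mathcal A|\le C/\delta. \tag{20}$$
For our $f$, we have $F_0=0$ and $|F_t|\le\min\{1,\ \delta+(1+|\mathcal A|)\Xi_t\}$ for $t\le\bar\sigma$. So $\mathbb E\sup_{t\le\bar\sigma}|F_t|\le\delta+o(1)$, and
$$\Big|\mathbb E\sum_{i\in\mathcal A}f(i)p_{\tau_i}(i)\Big|\le C\sqrt\delta+o(1). \tag{21}$$

Let $\mathcal A^\circ=\{i\in\mathcal A:\Xi_{\tau_i}\le\varepsilon_m\}$. Every index in $\mathcal A\setminus\mathcal A^\circ$ has $\tau_i=\bar\sigma$. That set therefore has at most $1/\delta$ members, and it is empty with probability $1-o(1)$. Thus (20) and (21) also hold for $\mathcal A^\circ$.

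**Step 2: the proxy is balanced.** For $i\in\mathcal A^\circ$, let $X(i)$ be $X^R$ evaluated on the path $(p_{\tau_i+t}(i))_{t\ge0}$. Otherwise put $X(i)=0$.

Membership of $i$ in $\mathcal A^\circ$ is known at time $\tau_i$. For large $m$ it implies that, at that time, $i$ is the leader, $\sum_{j\ne i}p(j)^2\le\varepsilon_m$ and $h\le\varepsilon_m/\delta$. By Lemma 6, the conditional mean of $X(i)$ is
$$p_{\tau_i}(i)\big(W(\delta,1)/\delta+O(\operatorname{osc}(\delta))\big)+O(R^{-2})+o(1),$$
and $W(\delta,1)/\delta\le C$. Combining this with (20) and (21),
$$\Big|\mathbb E\sum_if(i)X(i)\Big|\le C\Big(\sqrt\delta+\operatorname{osc}(\delta)+\frac1{\delta R^2}\Big)+o(1). \tag{22}$$

**Step 3: the proxy detects the winner.** Let $\mathcal E_i$ be the event that $i\in\mathcal A^\circ$ and $g(p_t(i))>0$ for some $t\ge\tau_i$. At the first such time, the state is $\varepsilon_1$-captured by $i$. So $\mathbb P(\mathcal E_i,\,I\ne i)\le\frac{\varepsilon}{1-\varepsilon}\mathbb P(I=i)$, and
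$$\mathbb E\sum_{i\ne I}X(i)\le2\varepsilon.$$

Outside an event of probability $2\varepsilon+o(1)$, we have $\bar\sigma=\sigma$, $I\in\mathcal A^\circ$, and $g(p_t(I))=1$ for all $t\ge\sigma$. If also $\beta(\sigma-\tau_I)\le R-2$, then the $\lceil1/\beta\rceil$ steps starting at $\sigma$ all enter the sum defining $X(I)$, each with $V\le H+1$. By the choice of $M$, this forces $X(I)=1$.

Before $\sigma$ we have $d_t(I)>\varepsilon'$. Put $y=\varepsilon'^2(R-2)$. Lemma 3 and (20) give
$$\mathbb P\big(I\in\mathcal A,\ \beta(\sigma-\tau_I)>R-2\big)\le Ce^{-\kappa y}/\delta+C/y.$$

Combine these bounds with (22). Let $m\to\infty$, then $R\to\infty$, then $\delta\to0$. We obtain $\limsup|\mathbb Ef(I)|\le4\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## Appendix E: Proof of Theorem 4

Complete the data to an orthonormal basis $a_1,\dots,a_n$, and condition on the signs of the coordinates of $w_0$. Put
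$$x(k)=\log\frac{\sqrt n\,|\langle w_0,a_k\rangle|}{\sigma_{\rm init}},\qquad\rho_\theta(x)\propto\exp\big((1+\theta)x-e^{2x}/2\big).$$
Here $\rho_\theta$ is the density of $\log\chi_{1+\theta}$, and the $x(k)$ are independent with density $\rho_0$. With $X=x(I)$, we have $\Omega=e^X(1+o_{\mathbb P}(1))$.

With probability $1-o(1)$, the standing assumption holds and $\max_ke^{2x(k)}\le L^2$. Call such a $w_0$ *good*. Theorems 1 and 3 hold along every admissible sequence, so they hold uniformly over good initializations and may be applied conditionally.

### E.1 Proof of Part (a)

For bounded continuous $F$, Theorem 1 and the law of large numbers give
$$\mathbb EF(X)=\mathbb E\sum_ip_0(i)F(x(i))+o(1)\to\int F\rho_2.\qquad∎$$

### E.2 Proof of Part (b)

The idea is that one early appearance in a batch can be traded for a shift of the initial coordinate. Let $\ell_*=\log(A_*/B_*)$, evaluated at $\beta_\infty$, so that $0<\ell_*<\log(1+2\eta)$. Let $t_0=\lfloor\alpha L\rfloor$ for a small constant $\alpha>0$.

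**Step 1: typical early histories.** For good $w_0$ and small $\alpha$, all squared coordinates are at most $m^{-0.9}$ up to time $t_0$. Let $\mathcal G$ be the event that $w_0$ is good and that the following hold for every $t<t_0$:

- $|v_t-\beta|\le m^{-1/4}$;
- the sums of $1-e^{2x(k)}$ over $\mathcal B_t$ and over $[n]\setminus\mathcal B_t$ are at most $m^{0.6}$ in absolute value.

By Chebyshev's inequality, $\mathbb P(\mathcal G)\to1$. Lemma 1 gives $\sum_{t<t_0}\big((N_t-N_*)^2+h_t\big)=O_{\mathbb P}(1)$. Hence
$$\sum_{t<t_0}|\log r_t-\ell_*|=o_{\mathbb P}(L). \tag{23}$$

**Step 2: the winner's sampling frequency.** Let $K_i$ count the batches before $t_0$ that contain $i$. Define $\tilde\beta$ by
$$\frac{\tilde\beta}{1-\tilde\beta}=e^{\bar\theta\ell_*}\frac{\beta}{1-\beta}.$$
By (23), $c_{t_0}(i)^{\bar\theta}$ is proportional to $Y_i=e^{\bar\theta(x(i)+\ell_*K_i)}$, up to factors $m^{o_{\mathbb P}(1)}$ that are uniform in $i$.

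The $Y_i$ are identically distributed and nonpositively correlated, with $\mathbb EY_i\ge\kappa$ and $\mathbb EY_i^2\le C4^{t_0}$. So $\sum_iY_i\ge m\,\mathbb EY_1/2$ with probability $1-o(1)$. Under the law tilted by $Y_i$, the count $K_i$ is Binomial$(t_0,\tilde\beta)$.

Fix $\gamma>0$. By Hoeffding's and Markov's inequalities, with probability $1-o(1)$ the indices with $|K_i/t_0-\tilde\beta|>\gamma$ carry a fraction at most $m^{-\kappa}$ of $S_{t_0}(\bar\theta)$. Theorem 3, restarted at $t_0$, gives
$$K_I/t_0-\tilde\beta\to0\quad\text{in probability.} \tag{24}$$

**Step 3: an exchange map.** Fix $s<t_0$ and $i,j\in[m]$ such that $\varsigma:=\mathbf 1\{i\in\mathcal B_s\}-\mathbf 1\{j\in\mathcal B_s\}$ is $\pm1$. Exchange the memberships of $i$ and $j$ in $\mathcal B_s$. On $\mathcal G$, we construct an initialization $\tilde x$ from which the modified batches lead to exactly the same $w_{s+1}$, and hence to the same $I$.

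A step rescales the block of coordinates in the batch and the complementary block. It acts on the norms $(y,z)$ of these blocks by
$$\Theta(y,z)=\big(y(1+\eta(2-2y^2-z^2)),\ z(1-\eta y^2)\big).$$
On the disc $y^2+z^2\le1.1$, the symmetric matrix $D\Theta-\mathrm{Id}$ has absolute row sums below $0.97$. So $\Theta$ is injective there, with a uniformly smooth inverse, and the step itself is injective. In logarithmic coordinates the step is a rank-two perturbation of the identity. Its Jacobian determinant is $\det D\Theta/(AB)$, a smooth positive function of $(y,z)$.

Now invert the steps $s,s-1,\dots,0$ using the modified batches. On $\mathcal G$ both block norms are bounded below, and coordinates $i,j$ affect them by $O(m^{-0.9})$. By backward induction, the preimage at step $t$ exists, and its block norms and multipliers differ from the original ones by at most $C^{s-t+1}m^{-0.9}$. For small $\alpha$ these errors sum to $O(m^{-0.8})$.

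Hence $x\mapsto\tilde x$ is injective, has Jacobian $1+o(1)$, and satisfies
$$\tilde x(i)=x(i)+\varsigma\log r_s+o(1),\qquad\tilde x(j)=x(j)-\varsigma\log r_s+o(1).$$

For $k\ne i,j$, the shift $\tilde x(k)-x(k)$ is a sum over $t$ of terms that depend on $k$ only through whether $k\in\mathcal B_t$. Since $(\log\rho_0)'(x)=1-e^{2x}$, the definition of $\mathcal G$ gives
$$\sum_{k\ne i,j}\log\frac{\rho_0(\tilde x(k))}{\rho_0(x(k))}=O\big(m^{0.6}m^{-0.8}+nL^2m^{-1.6}\big)=o(1).$$

**Step 4: periodicity.** Let $F\ge0$ be continuous on $[-\infty,\infty]$. Let $F_1\ge0$ be continuous and compactly supported, with $\int F_1\rho_0=1$. The exchange preserves the probability of the batch sequence and reverses the sign of $\varsigma$. So the change of variables in Step 3 gives
$$\mathbb E\big[F(x(i))F_1(x(j));\ I=i,\ \varsigma=\mp1\big]\ge(1-o(1))\,\mathbb E\Big[\frac{(F\rho_0)(\tilde x(i))}{\rho_0(x(i))}\,\frac{(F_1\rho_0)(\tilde x(j))}{\rho_0(x(j))};\ I=i,\ \varsigma=\pm1,\ \mathcal G\Big].$$

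On the right, truncate $\rho_0(\tilde x(i))/\rho_0(x(i))$ at a constant. The integrand is then bounded and uniformly continuous in the shifts. Sum over $i$, and average over $j\in[m]$ and $s<t_0$. By (23), we may replace $\log r_s$ by $\ell_*$.

By the law of large numbers, uniformly in $s$, the factors involving $j$ average to $1$ both over $\mathcal B_s$ and over $[m]\setminus\mathcal B_s$. By (24), when $i=I$ the cases $\varsigma=1$ and $\varsigma=-1$ have asymptotic frequencies $\tilde\beta(1-\beta)$ and $(1-\tilde\beta)\beta$. Their ratio is $e^{\bar\theta\ell_*}$.

It follows that every subsequential limit $\pi$ of the law of $X$ on $[-\infty,\infty]$ satisfies, for every $K>0$,
$$\int F\,d\pi\ge\int F(x\pm\ell_*)\min\Big\{\frac{\rho_{\bar\theta}(x\pm\ell_*)}{\rho_{\bar\theta}(x)},K\Big\}\,d\pi(x).$$
At $-\infty$, the ratio with the plus sign equals $e^{(1+\bar\theta)\ell_*}>1$. At $+\infty$, the ratio with the minus sign is infinite. So $\pi$ has no mass at $\pm\infty$.

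On $\mathbb R$, the measure $\pi/\rho_{\bar\theta}$ dominates its translates by both $\ell_*$ and $-\ell_*$, so it is $\ell_*$-periodic. Thus $\pi$ is a mixture of the distributions proportional to $\rho_{\bar\theta}$ on the lattices $y+\ell_*\mathbb Z$.

**Step 5: comparison with $\chi_{1+\bar\theta}$.** Since $\rho_{\bar\theta}$ is log-concave, the function
$$\mathcal O(y)=\frac{\sum_{k\le0}\rho_{\bar\theta}(y+k\ell_*)}{\sum_{k\ge1}\rho_{\bar\theta}(y+k\ell_*)}$$
is increasing. The odds of $(-\infty,x]$ lie in $[\mathcal O(x-\ell_*),\mathcal O(x)]$, both under each lattice distribution and under $\rho_{\bar\theta}$ itself. Therefore
$$\mathbb P(\log\chi_{1+\bar\theta}\le x-\ell_*)\le\pi((-\infty,x])\le\mathbb P(\log\chi_{1+\bar\theta}\le x+\ell_*).$$
Since $\ell_*<\log(1+2\eta)$ and $\Omega=e^X(1+o_{\mathbb P}(1))$, part (b) follows. ∎
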